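# Stability of the Decentralized Stochastic Gradient Descent: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic stability is a standard route to generalization bounds for stochastic gradient methods. Sun, Li and Wang (2021) bounded the uniform stability of projected decentralized stochastic gradient descent for convex, Lipschitz, $L$-smooth losses and arbitrary step sizes at most $2/L$. In this paper, we derive their theorem from one scalar recursion and a short induction. The proof uses no spectral estimate, no consensus bound, and no nonexpansiveness of gradient steps. It gives a smaller bound and shows that neither convexity of the loss nor connectivity of the graph is needed. An example shows that the centralized bound, which is known for smaller step sizes, fails at step size $2/L$.

## 1 Introduction

Stochastic gradient descent (SGD) is trained on a finite sample but judged on unseen data. The gap between the two can be controlled by measuring how much the output moves when one training example is replaced (Bousquet and Elisseeff 2002). Hardt, Recht and Singer (2016) carried out this analysis for SGD. Their convex result rests on the fact that a gradient step of size at most $2/L$ on a convex $L$-smooth function is nonexpansive.

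In decentralized SGD (D-SGD), each node averages its model with those of its neighbors and subtracts a local stochastic gradient (Nedić and Ozdaglar 2009; Lian et al. 2017). The gradient is evaluated at one point and subtracted from another, so the update need not be nonexpansive.

Sun, Li and Wang (2021), cited below as SLW, overcome this by comparing D-SGD with a centralized iteration and bounding the error through the spectrum of the mixing matrix. We show that their main result, Theorem 1 of that paper, can be proved without this comparison.

### 1.1 Contributions

1. *A short proof.* We prove Theorem 1 of SLW with the projection, the stated constants, and all step sizes $\alpha_t\le 2/L$, monotone or not. Besides the hypotheses, we use only the triangle inequality and the fact that projection onto a closed convex set is 1-Lipschitz.

2. *Fewer hypotheses.* The same proof covers nonconvex losses and every doubly stochastic mixing matrix.

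3. *A limit on the centralized bound.* At step size $2/L$, convex D-SGD can exceed the centralized stability bound by a factor exponential in the number of iterations. Hence the theorem cannot be obtained by extending that bound to all admissible step sizes.

## 2 Prior Art

Earlier stability analyses of D-SGD fall into two groups.

**Bounds with a consensus term.** The proof in SLW has four ingredients: a spectral estimate for the mixing matrix, a bound on the disagreement between nodes under projection, a decomposition of the averaged update into a centralized step and an error, and the nonexpansiveness lemma of Hardt, Recht and Singer. Later graph-dependent analyses include Zhu et al. (2022), Zeng and Lei (2025), and Wang et al. (2026a, 2026b). The last two state convex bounds for $\alpha_t\le 2/L$ whose consensus term is smaller than that of SLW when the steps are small. Our proof needs none of the four ingredients.

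**Node-by-node comparison.** Richards and Rebeschini (2020) compare two runs separately at each node. They recover the centralized bound for a different algorithm, in which the gradient step precedes the averaging. The closest work to ours is Le Bars et al. (2024), who apply this comparison to the unprojected form of the present algorithm, for both convex and nonconvex losses. Theirs is the simplest convex argument we know of. It applies the nonexpansiveness lemma with step size $\alpha_t/w_{ii}$ and obtains the centralized generalization bound, but it requires $\alpha_t\le 2\min_i w_{ii}/L$. For uniform averaging over $m$ nodes this means $\alpha_t\le 2/(mL)$, so it covers only part of the theorem.

We borrow the node-by-node comparison from these two papers. The coupling of the runs and the two elementary bounds on a gradient difference come from Hardt, Recht and Singer. What we add is the observation that these two bounds, used together, already imply the whole theorem (Lemma 1).

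## 3 Setup

### 3.1 Stability and Generalization

Let $f(\mathbf x;\xi)$ be the loss of a model $\mathbf x\in\mathbb R^d$ on an example $\xi$.

**Definition 1.** The *uniform stability* of a randomized algorithm $\mathcal A$ is
$$
\epsilon_{\rm stab}:=\sup_{S,S'}\ \sup_\xi\ \mathbb E_{\mathcal A}\big[f(\mathcal A(S);\xi)-f(\mathcal A(S');\xi)\big],
$$
where $S$ and $S'$ range over data sets that differ in one example.

This quantity bounds the expected generalization error (Hardt, Recht and Singer 2016).

### 3.2 Problem Formulation

**Notation.** The norm $\|\cdot\|$ is Euclidean. For step sizes $\alpha_t\ge0$, we write $A_t:=\sum_{j=0}^{t-1}\alpha_j$.

There are $m$ nodes, and node $i$ stores $n$ examples $\xi_{i,1},\dots,\xi_{i,n}$. The mixing matrix $\mathbf W=[w_{il}]$ is doubly stochastic: its entries are nonnegative, and each row and column sums to one. All nodes start at a fixed point $\mathbf x^0$ of a set $V$. For $t=0,\dots,T-1$, D-SGD sets
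$$
\mathbf x^{t+1}(i)=\mathbf{Proj}_V\Big(\sum_{l=1}^m w_{il}\,\mathbf x^t(l)-\alpha_t\nabla f\big(\mathbf x^t(i);\xi_{i,j_t(i)}\big)\Big).\tag{1}
$$
The indices are drawn independently of the data, and each $j_t(i)$ is uniform on $\{1,\dots,n\}$. They need not be independent of one another. The output is $\mathbf x^T:=\frac1m\sum_i\mathbf x^T(i)$.

We assume the following, for constants $B,L>0$ and every $\xi$.

**Assumption 1.** The function $f(\cdot;\xi)$ is differentiable, and $\|\nabla f(\mathbf x;\xi)\|\le B$ on $V$.

**Assumption 2.** The gradient $\nabla f(\cdot;\xi)$ is $L$-Lipschitz on $V$.

**Assumption 3.** The set $V\subseteq\mathbb R^d$ is closed and convex.

The setting of SLW is a special case. There the loss is nonnegative, $V$ is a ball, and $\mathbf W$ is symmetric with $\lambda:=\max\{|\lambda_2|,|\lambda_m|\}<1$, where $\lambda_1\ge\dots\ge\lambda_m$ are its eigenvalues.

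## 4 Stability of D-SGD

### 4.1 General Convexity

Theorem 1 of SLW asserts that, for convex losses and $\alpha_t\le2/L$,
$$
\epsilon_{\rm stab}\le\frac{2B^2}{mn}\sum_{t=1}^{T-1}\alpha_t+4B^2\sum_{t=1}^{T-1}(1+\alpha_tB)\sum_{j=0}^{t-1}\alpha_j\lambda^{t-1-j}.\tag{2}
$$
We prove the following stronger statement.

**Theorem 1.** *Under Assumptions 1–3, if $T\ge2$ and $\alpha_t\le2/L$ for all $t$, then*
$$
\epsilon_{\rm stab}\le\frac{2B^2}{mn}\sum_{t=1}^{T-1}\alpha_t+4B^2\sum_{t=1}^{T-1}\alpha_{t-1}.\tag{3}
$$

Inequality (3) implies (2), because $1+\alpha_tB\ge1$ and the inner sum in (2) is at least its last term $\alpha_{t-1}$. It equally implies (2) with $1+\alpha_tL$ in place of $1+\alpha_tB$.

SLW start the updates at $t=0$ in their proofs and at $t=1$ in their pseudocode. Theorem 1 covers the second convention by taking $\alpha_0=0$. The case $T=1$, where the sums in (2) are empty, makes sense only under that convention. It is then trivial, since no step has been taken.

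The idea of the proof is as follows. Averaging and projecting do not increase the mean distance between two runs, and step $t$ adds at most $2B\alpha_t$ to it. Therefore
$$
\epsilon_{\rm stab}\le 2B^2A_T.\tag{4}
$$
The second term of (3) equals $4B^2A_{T-1}$. So (4) already proves the theorem whenever $\alpha_{T-1}\le A_{T-1}$, and in particular for every nonincreasing schedule. The only remaining issue is a last step longer than all earlier steps combined. In that case the runs are still close when the step begins, and smoothness controls it.

The second term of (3) does not decrease with the sample size. The next result shows that it cannot simply be deleted. Let $F_k$ denote the Fibonacci numbers, with $F_0=0$ and $F_1=1$.

**Proposition 1.** *For every $n\ge1$ and every even $T\ge4$, there is a convex instance with $B=4$, $L=2$, $\alpha_t\equiv2/L$, $m=2\cdot3^T$ and $w_{il}\equiv1/m$ for which*
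$$
\epsilon_{\rm stab}\ge\frac{3+F_{T-4}}{mn}.
$$

Here the centralized bound $2B^2A_T/(mn)$ equals $32T/(mn)$, which is exceeded at $T=20$ and by an exponentially growing factor afterwards. Since $\lambda=0$ in this instance, it also confirms that $\lambda^0$ in (2) must be read as $1$ when $\lambda=0$.

### 4.2 Strong Convexity

A similarly elementary estimate applies to strongly convex losses.

**Proposition 2.** *Under Assumptions 1 and 3, if $f(\cdot;\xi)$ is $\nu$-strongly convex on $V$, then $\epsilon_{\rm stab}\le 2B^2/\nu$ for any step sizes.*

Both bounds in Theorem 2 of SLW are at least $4B^2/\nu$ when $\lambda\ne0$, so Proposition 2 implies them in that case. We make no claim about their sharper statement for $\lambda=0$.

### 4.3 Nonconvexity

Theorem 1 and (4) hold for nonconvex losses as they stand. For $\alpha_t\le c/(t+1)$, inequality (4) gives $\epsilon_{\rm stab}\le2B^2c(1+\ln T)$. We do not address the separate nonconvex bound in Theorem 3 of SLW, for which Le Bars et al. (2024) give a correction.

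## 5 Conclusion

The convex stability theorem of Sun, Li and Wang follows from a scalar recursion for the mean distance between corresponding nodes of two runs. Convexity and the spectrum of the mixing matrix play no role in it. The proof also shows the limits of the theorem: for nonincreasing step sizes, it is weaker than the elementary bound (4). For convex losses and small steps, the later bounds discussed in Section 2 are much sharper.

---

# Supplementary Materials

Sections A and B contain the entire proof of Theorem 1.

## A Technical Lemma

**Lemma 1.** *Let $p\in[0,1]$ and $\theta:=(1+p)/2$. Suppose that $u_0=0$ and*
$$
u_{t+1}\le u_t+\alpha_tr_t,\qquad r_t:=\min\{1,\ p+Lu_t\}.\tag{5}
$$
*Then $r_t\le p+\theta LA_t$ for all $t$.*

*Proof.* Assume the claim for all $j<t$. If $\theta LA_t\ge1-p$, it holds for $t$ because $r_t\le1$. Otherwise, since $\sum_{j<t}\alpha_jA_j=\sum_{k<j<t}\alpha_k\alpha_j\le A_t^2/2$,
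$$
u_t\le\sum_{j<t}\alpha_j(p+\theta LA_j)\le A_t\Big(p+\frac{\theta LA_t}{2}\Big)\le A_t\Big(p+\frac{1-p}2\Big)=\theta A_t .
$$
Hence $r_t\le p+Lu_t\le p+\theta LA_t$. ∎

## B Proof of Theorem 1

Run (1) on $S$ and $S'$ with the same indices, and call the iterates $\mathbf x^t(i)$ and $\mathbf y^t(i)$. They all lie in $V$. Put
$$
\delta_t(i):=\|\mathbf x^t(i)-\mathbf y^t(i)\|,\qquad u_t:=\frac1{2Bm}\sum_{i=1}^m\mathbb E\,\delta_t(i),\qquad p:=\frac1{mn}.
$$
The loss is $B$-Lipschitz on the convex set $V$, so for every $\xi$,
$$
\mathbb E\,|f(\mathbf x^T;\xi)-f(\mathbf y^T;\xi)|\le B\,\mathbb E\|\mathbf x^T-\mathbf y^T\|\le2B^2u_T.\tag{6}
$$

*The recursion.* Let $\Delta_t(i)$ be the norm of the difference between the gradients that node $i$ uses at step $t$ in the two runs. The projection is 1-Lipschitz, so
$$
\delta_{t+1}(i)\le\sum_l w_{il}\,\delta_t(l)+\alpha_t\Delta_t(i).
$$
We always have $\Delta_t(i)\le2B$. We also have $\Delta_t(i)\le L\delta_t(i)$ unless node $i$ draws the replaced example. Only one node holds that example, and it draws it with probability $1/n$. Thus $\frac1{2Bm}\sum_i\mathbb E\Delta_t(i)$ is at most $1$ and at most $p+Lu_t$. Summing the last display over $i$, using $\sum_iw_{il}=1$, and taking expectations gives (5).

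Since $r_t\le1$, we get $u_T\le A_T$, which proves (4). If $mn=1$, then (4) implies (3). So assume $p\le1/2$.

*The last step.* Write $A:=A_{T-1}$. From $T\ge2$, $r_0=p\le1-p$ and $r_t\le1$, we get $u_{T-1}\le A-p\alpha_0$. Lemma 1 and $\alpha_{T-1}L\le2$ give $\alpha_{T-1}r_{T-1}\le p\alpha_{T-1}+(1+p)A$. Adding the two bounds,
$$
u_T\le p\,(A-\alpha_0+\alpha_{T-1})+2A=\frac1{mn}\sum_{t=1}^{T-1}\alpha_t+2\sum_{t=1}^{T-1}\alpha_{t-1}.
$$
By (6), this proves (3). ∎

## C Proof of Proposition 1

The example exploits the known divergence of decentralized gradient descent at large step sizes (see Yuan, Ling and Yin 2016).

Take $V=[-2,2]$, $\mathbf x^0=0$ and $\alpha_t\equiv1$. Use three examples with losses $0$, $x^2$ and $2-x$. On $V$ these are convex and nonnegative, and they satisfy the assumptions with $B=4$ and $L=2$.

In $S$, the first $m/2$ nodes hold only the loss $0$, and the others hold only $x^2$. The run on $S$ stays at $0$. Form $S'$ by replacing one example of node 1 with $2-x$, and let $b_t\in\{0,1\}$ indicate that it is drawn at step $t$.

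Consider first the run on $S'$ without projection. Let $z_t$ be the average over all nodes and $a_t$ the common value of the quadratic nodes. At time $t+1$, node 1 holds $z_t+b_t$, nodes $2,\dots,m/2$ hold $z_t$, and
$$
a_{t+1}=z_t-2a_t,\qquad z_{t+1}=z_t-a_t+b_t/m .
$$
By induction, $|a_t|,|z_t|\le3^t/m\le1/2$ for $t\le T$. All iterates therefore stay in $V$, and this run coincides with the projected one.

Eliminating $a_t$ gives $z_{t+2}=z_t-z_{t+1}+(2b_t+b_{t+1})/m$. Since $\mathbb Eb_t=1/n$, the numbers $\zeta_t:=mn\,\mathbb Ez_t$ satisfy
$$
\zeta_{t+2}=\zeta_t-\zeta_{t+1}+3,\qquad(\zeta_0,\dots,\zeta_5)=(0,1,2,2,3,2).
$$
Hence $\zeta_t=3+(-1)^tF_{t-4}$ for $t\ge4$. Testing with the loss $2-x$ gives $\epsilon_{\rm stab}\ge\mathbb Ez_T=\zeta_T/(mn)$, as claimed. ∎

## D Proof of Proposition 2

For $\mathbf x,\mathbf y\in V$, strong convexity and Assumption 1 give
$$
\nu\|\mathbf x-\mathbf y\|^2\le\langle\nabla f(\mathbf x;\xi)-\nabla f(\mathbf y;\xi),\,\mathbf x-\mathbf y\rangle\le2B\|\mathbf x-\mathbf y\|.
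$$
So $V$ has diameter at most $2B/\nu$. Both outputs lie in $V$, where the loss is $B$-Lipschitz, and the bound follows. ∎
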